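\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\g}{\mathfrak g}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\SU}{\mathsf{SU}}
\newcommand{\LL}{\mathcal L}
\newcommand{\RR}{\mathcal R}
\newcommand{\ba}{{\bm\alpha}}
\newcommand{\eps}{\varepsilon}

\title{Optimal classical shadows for every representation\\ of a compact simple Lie group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classical shadows built from a Lie group are well understood when the weights of the representation are non-degenerate, but very few representations have this property. We determine the number of copies needed to learn $k$-point correlation functions of the generators in every irreducible representation of every compact simple Lie group. The answer is $\Theta((s^2+\ell)^k/\eps^2)$, with constants depending only on $k$. Here $s$ and $\ell$ are read off from the highest weight, and generalize the numbers of columns and rows of a Young diagram. The upper bound is attained by the coherent-state measurement, with an explicit estimator and no channel inversion. The lower bound holds for all adaptive single-copy protocols. We also find the optimal high-precision cost for correlators of an arbitrary generator, and show that measuring in a weight basis can be polynomially worse. The known rates for global unitary, matchgate and particle-preserving shadows are special cases.
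\end{abstract}

\section{Introduction}

A classical shadow is a measurement record from which expectation values can be predicted after the quantum state is gone~\cite{hkp}. Many of the most useful protocols come from a Lie group $G$ acting on the Hilbert space. Examples include the full unitary group~\cite{hkp}, the matchgate group~\cite{zrm,wan} and the group of orbital rotations~\cite{low}. In each case the observables of interest are low-degree polynomials in the generators of $G$, such as the entries of a reduced density matrix.

West \emph{et al.}~\cite{west} recently gave a common treatment of such protocols. They showed that the measurement channel can be inverted analytically when one measures in a non-degenerate eigenbasis of an abelian subgroup, and bounded the variance in terms of the channel's eigenvalues. Their aim was a theory that predicts the performance of shadows from the representation alone. Two obstacles to this remain. First, for a simple Lie group and its maximal torus, the hypothesis says that all weights have multiplicity one. Such irreducible representations (irreps) form a short list~\cite{howe}; for $\SU(n)$ it contains only the symmetric and exterior powers and their duals. Second, the general variance bounds can be loose by a factor of the Hilbert space dimension, and they do not say whether a different measurement would do better.

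Sharp answers have so far been obtained one representation at a time. For $n$ fermionic modes, $k$-body correlators cost $\Theta(n^k/\eps^2)$ copies~\cite{zrm,king}. For $r$ fermions, Koizumi \emph{et al.}~\cite{koizumi} proved the mode-independent rate $\Theta(r^k/\eps^2)$; see also Refs.~\cite{wcl,practical}. Both representations have non-degenerate weights.

In this work we solve the problem for all irreps of all compact simple Lie groups. The cost depends on the highest weight through two numbers, a width $s$ and a height $\ell$. The rank of the group, the dimension of the representation and its weight multiplicities play no further role. One measurement is optimal in every case and at every fixed order $k$.

That measurement is the coherent-state POVM, which for unitary groups is Keyl's measurement~\cite{keyl}. Our estimators are contravariant symbols in the sense of Berezin~\cite{berezin,simon}, whose algebraic description on flag manifolds is due to Karabegov~\cite{karabegov}. At $k=1$ they reduce to the debiased Keyl estimator of Pelecanos, Spilecki and Wright~\cite{psw}, who also computed its second moment on tensor-power states; Rubin~\cite{rubin} uses a fermionic analogue. Our contributions are the variance bounds, which hold at every order and uniformly in the group and the representation, and the matching lower bounds. For the former we write the measurement noise in terms of creation operators on $L^2(G)$, as one does for heterodyne detection. For the latter we find a system of about $\ell$ fermions inside an arbitrary irrep.

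\section{Main results}

We first fix notation. Let $G$ be a compact, simply connected, simple Lie group with complexified Lie algebra $\g$, highest root $\theta$ and dual Coxeter number $h$. We normalize the invariant bilinear form by $(\theta,\theta)=2$, use it to identify weights with elements of the Cartan subalgebra, and put $|X|^2=(X^\dagger,X)$. For $\SU(n)$ this gives $h=n$ and $|X|^2=\Tr X^\dagger X$. A \emph{generator} is a Hermitian element of $\g$. We write $X^g=g^{-1}Xg$, and choose root vectors with $|E_\alpha|=1$ and $E_\alpha^\dagger=E_{-\alpha}$.

The unknown state $\rho$ lives on the irrep $V$ with highest weight $\eta\neq0$, dimension $d$ and unit highest weight vector $v$. We use the same symbol for an element of $G$ or $\g$ and its action on $V$, and $\|X\|_\infty$ denotes the spectral norm on $V$. The letter $C$ stands for absolute constants, and $c_k,C_k$ for positive constants depending only on $k$.

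\begin{defn}
Let $\Phi_\eta$ be the set of roots $\alpha$ with $(\eta,\alpha)>0$. The width and height of $V$ are
\begin{equation}
s=(\eta,\theta),\qquad \ell=|\Phi_\eta|/h .
\end{equation}
For a generator $X$ we put
\begin{equation}
\Sigma(X)=\|X\|_\infty^2+\ell\,|X|^2 .
\end{equation}
\end{defn}

For an irrep of $\SU(n)$ whose Young diagram has $r\le n/2$ rows, $s$ is the number of columns and $r/2\le\ell\le r$. In general $|\Phi_\eta|$ is the complex dimension of the manifold of coherent states.

To describe the protocol, put $\nu=\eta+\sum_{\alpha\in\Phi_\eta}\alpha$, and for $Y\in\g$ let $Y^+=\sum_{\alpha\in\Phi_\eta}(E_{-\alpha},Y)E_\alpha$. Define multilinear forms on $\g$ by $\varphi(\,)=1$ and
\begin{equation}\label{eq:rec}
\varphi(Y_1,\dots,Y_k)=(\nu,Y_k)\,\varphi(Y_1,\dots,Y_{k-1})+\sum_{i<k}\varphi(Y_1,\dots,[Y_i,Y_k^+],\dots,Y_{k-1}).
\end{equation}

\begin{defn}
The coherent-state shadow protocol measures each copy with the POVM $d\,|gv\rangle\langle gv|\,dg$, where $dg$ is the Haar probability measure, and stores the outcome $g$. Its estimator for $O=X_1\cdots X_k$ is
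\begin{equation}
\hat o(g)=\varphi(X_1^g,\dots,X_k^g).
\end{equation}
Sums of products are estimated term by term.
\end{defn}

Evaluating Eq.~\eqref{eq:rec} takes fewer than $k!$ commutators in $\g$ and never involves $V$. For example, the estimators for $X$ and $XY$ are
\[
(\nu,X^g)\qquad\text{and}\qquad(\nu,X^g)(\nu,Y^g)-\sum_{\alpha\in\Phi_\eta}(\nu,\alpha)(E_\alpha,X^g)(E_{-\alpha},Y^g).
\]

\begin{lemma}\label{lem:unbiased}
For every state $\rho$ and every polynomial $O$ in the generators, $\E[\hat o]=\Tr[\rho O]$.
\end{lemma}

This is essentially known~\cite{karabegov}. We give a short proof because it yields the identity behind our variance bounds. Since every operator on $V$ is a polynomial in the generators, nothing is invisible to the protocol. Our first main result bounds its variance.

\begin{thm}\label{thm:var}
The following hold for every $G$, every $\eta$ and every state $\rho$.

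(a) If $O=X_1\cdots X_k$ is a product of generators, then
\begin{equation}\label{eq:vara}
\E|\hat o|^2\le (Ck^4)^k\prod_{i=1}^k\Sigma(X_i).
\end{equation}

(b) Let $\{F_a\}$ be an orthonormal basis of generators and $O=\sum c_{a_1\dots a_k}F_{a_1}\cdots F_{a_k}$. For $I\subseteq[k]$ and $\bm a=(a_i)_{i\in I}$, let $O_{I,\bm a}$ be obtained from this sum by fixing the indices in $I$ to $\bm a$ and deleting the corresponding factors. Then
\begin{equation}\label{eq:varb}
\sqrt{\E|\hat o|^2}\le\sum_{I\subseteq[k]}\Bigg(\prod_{j=1}^{|I|}j(s+h+j-1)\Bigg)^{1/2}\Bigg(\sum_{\bm a}\Tr\big[\rho\,O_{I,\bm a}^\dagger O_{I,\bm a}\big]\Bigg)^{1/2}.
\end{equation}
\end{thm}

The two terms of $\Sigma(X)$ have different origins. The first would be present even if $X$ were known in advance and measured directly. The second is the price of measuring all generators at once. We now show that both must be paid.

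For a family $\mathcal F$ of operators on $V$, consider protocols that measure $N$ copies of $\rho$ one at a time, with arbitrary POVMs that may depend on $\mathcal F$ and on earlier outcomes. The protocol is then given some $O\in\mathcal F$, and must return $\Tr[\rho O]$ to within $\eps$ with probability at least $9/10$. Let $N(\mathcal F,\eps)$ be the least $N$ for which some protocol does this for all $\rho$ and $O$. We study two families:
\begin{itemize}
\item $\mathcal E_k$ consists of all products of at most $k$ of the standard elements $E_\alpha$ and $\alpha/|\alpha|$, where $\alpha$ runs over the roots. Their expectation values generalize the entries of the $k$-body reduced density matrix.
\item $\mathcal F_k(X)$, for a nonzero generator $X$, consists of all products $X^{g_1}\cdots X^{g_k}$ with $g_i\in G$.
\end{itemize}

\begin{thm}\label{thm:opt}
Let $k\ge1$, and let $G$ and $\eta\ne0$ be arbitrary.

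(a) For $0<\eps\le c_k$,
\begin{equation}
c_k\frac{(s^2+\ell)^k}{\eps^2}\le N(\mathcal E_k,\eps)\le C_k\frac{(s^2+\ell)^k}{\eps^2}.
\end{equation}

(b) Suppose that $k=1$ or $s+\ell\ge10k$. For every nonzero generator $X$ and $0<\eps\le c_k(\sqrt\ell\,|X|/h)^k$,
\begin{equation}
c_k\frac{\Sigma(X)^k}{\eps^2}\le N(\mathcal F_k(X),\eps)\le C_k\frac{\Sigma(X)^k}{\eps^2}.
\end{equation}
Both upper bounds are attained by coherent-state shadows.
\end{thm}

The measurement does not depend on $k$, $X$ or $\eps$. By the median-of-means method, $M$ correlators can be estimated simultaneously at an extra cost of $O(\log M)$~\cite{hkp}. Some condition on the size of the representation is needed in (b). In the defining representation of $\SU(n)$, for instance, a product of generators is just another matrix, so the problem collapses to $k=1$.

The natural alternative is to apply a random group element and measure in a weight basis, as in Ref.~\cite{west}. For minuscule representations this is the coherent-state POVM, since every weight vector is a coherent state. In general it is worse, however the degeneracies are resolved. Let $\delta$ be half the sum of the positive roots.

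\begin{lemma}\label{lem:weight}
Suppose that a Haar-random element of $G$ is followed by a measurement in any orthonormal weight basis. On the maximally mixed state, every unbiased estimator of a generator $X$ has variance at least $(\eta,\eta+2\delta)|X|^2/\operatorname{rank}G$.
\end{lemma}

For a rectangular $\SU(n)$ diagram with $r\le n/2$ rows and $s$ columns, and $X=\theta/\sqrt2$, this is at least $sr/2$. Coherent-state shadows have variance $O(s^2+r)$. At $s\approx\sqrt r$ the two scale as $r^{3/2}$ and $r$.

Reducible representations require no new work. Polynomials in the generators act trivially on multiplicity spaces, so one measures the irrep label and then applies the protocol to the irrep found. Theorem~\ref{thm:opt}(a) then holds with $s^2+\ell$ replaced by its maximum over the irreps that occur. All proofs are given in Appendix~\ref{app:proofs}.

\section{Applications}

Applying the theorems amounts to computing $s$ and $\ell$. Table~\ref{tab} lists some examples.

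\begin{table}[ht]
\centering\small
\begin{tabular}{llcccc}
\hline
$G$ & $V$ & $s$ & $\ell$ & $\eps^2N(\mathcal E_k,\eps)$ & Degenerate weights\\
\hline
$\SU(n)$ & $\C^n$~\cite{hkp} & $1$ & $1-1/n$ & $1$ & No\\
$\SU(n)$ & $\Lambda^r\C^n$~\cite{koizumi} & $1$ & $r(n-r)/n$ & $r^k$ & No\\
$\mathsf{Spin}(2n)$ & half-spin~\cite{zrm,king} & $1$ & $n/4$ & $n^k$ & No\\
$\SU(n)$ & $\mathrm{Sym}^t\C^n$ & $t$ & $1-1/n$ & $t^{2k}$ & No\\
$\SU(n)$ & $r$ rows, $f$ columns & $f$ & $\Theta(r)$ & $(f^2+r)^k$ & Typically\\
$\mathsf{SO}(n),\mathsf{SP}(n)$ & $r$ rows, $f$ columns & $\Theta(f)$ & $\Theta(r)$ & $(f^2+r)^k$ & Typically\\
$\mathsf{Spin}(2n)$ & $\eta=(t/2,\dots,t/2)$ & $t$ & $n/4$ & $(t^2+n)^k$ & Typically\\
Exceptional & any & $s$ & $O(1)$ & $s^{2k}$ & Typically\\
\hline
\end{tabular}
\caption{Instances of Theorem~\ref{thm:opt}(a), up to constants depending only on $k$. Throughout, $r\le n/2$.}
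\label{tab}
\end{table}

\emph{Global unitaries.} On $\C^n$ every traceless observable is a generator, and $\Sigma(X)\le2\Tr X^2$. Theorem~\ref{thm:var} therefore recovers the bound of Ref.~\cite{hkp} up to a constant. The general Hilbert--Schmidt bound of Ref.~\cite{west} is larger by a factor of order $n$.

\emph{Free fermions.} The second and third rows of the table reproduce the known upper and lower bounds for fermionic reduced density matrices. On $\Lambda^r\C^n$ we have $\Sigma(X)\le2r\Tr X^2$, which also gives the estimate for quadratic observables in Ref.~\cite{wcl}.

\emph{Fermions with internal states.} Take $fr$ fermions with $f$ flavours in $n\ge2r$ orbitals, in a flavour singlet. Orbital rotations act on this space by the irrep with an $r\times f$ rectangular diagram, whose weights are degenerate when $f,r\ge2$. Flavour-summed $k$-body correlators cost $\Theta((f^2+r)^k/\eps^2)$. As long as $f\le\sqrt r$, this is the same as for $r$ spinless fermions, although there are $f$ times as many particles. For electrons ($f=2$) the lower bound shows that a promise of total spin zero does not improve the scaling.

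\emph{Partially distinguishable bosons.} For $t$ bosons in $n$ modes with $f$ internal states, the irreps of the mode rotations have at most $f$ rows. Hence $\Sigma(X)\le t^2\|X\|_{\rm op}^2+f\Tr X^2$, where $\|X\|_{\rm op}$ is the single-particle spectral norm. Equation~\eqref{eq:vara} then bounds correlators of every order, on arbitrary input states. For $k=1$ and tensor-power inputs, compare Refs.~\cite{gps,psw}. Already for $f=1$ and $X^2=\mathbb I$, the variance is $O(t^2+n)$, while particle counting after a random interferometer has variance $\Omega(tn)$ by Lemma~\ref{lem:weight}. Thus a non-degenerate weight basis need not be optimal even when it exists.

\section{Discussion}

For correlators of fixed order, the single-copy complexity of shadows over a simple Lie group is determined by two numbers. In particular, it is not determined by the operator modules in which the observables lie. All generators lie in the adjoint module, yet the cost of learning the standard ones, relative to their spectral norm, ranges from $\Theta(1)$ to $\Theta(h)$ as $\eta$ varies. Our approach also bypasses the question of whether a centralizing basis exists~\cite{west}, since no channel is inverted.

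The coherent-state POVM is in general more demanding than a group element followed by a fixed basis measurement. It can be approximated by a sequence of weak measurements~\cite{jc,pgm}, and Ref.~\cite{pgm} gives polynomial-depth circuits for all irreps occurring in $(\C^n)^{\otimes t}$.

Several questions remain. We have not optimized the dependence on $k$, and Theorem~\ref{thm:opt}(b) concerns high precision. For general sums of correlators we do not claim that Eq.~\eqref{eq:varb} is optimal. It would be interesting to know whether every polynomial $O$ of degree $k$, in every irrep, has an estimator of variance at most $C_kh^k\|O\|_\infty^2$. Finally, our proofs use derivatives on $G$, and so say nothing about finite groups such as $S_n$.

\appendix

\section{Technical preliminaries}\label{app:prelim}

\subsection{Roots and norms}

We use the following standard facts~\cite{knapp}. In our normalization $[E_\alpha,E_{-\alpha}]=\alpha$, $(\delta,\theta)=h-1$ and $\Tr(\ad X)^2=2h(X,X)$. The Casimir element
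\begin{equation}\label{eq:cas}
\sum_aF_a^2=\sum_iH_i^2+2\sum_{\alpha>0}E_\alpha E_{-\alpha}-2\delta,
\end{equation}
where $\{H_i\}$ is an orthonormal Hermitian basis of the Cartan subalgebra, acts on the irrep of highest weight $\mu$ as $(\mu,\mu+2\delta)$. This number is increasing in the dominance order on dominant weights. No weight of $V$ is longer than $\eta$, so
\begin{equation}\label{eq:kill}
E_\alpha v=0\quad\text{whenever}\quad(\eta,\alpha)\ge0 .
\end{equation}
The width $s$ is a positive integer. By the classification, $\dim\g\le2h^2$, so that $\ell\le h$, and the exceptional algebras have $h\le30$.

Every generator $X$ is conjugate to a dominant element of the Cartan subalgebra, for which $\|\ad X\|=(\theta,X)$. Since $\eta$ and $\eta-s\theta$ are both weights of $V$,
\begin{equation}\label{eq:norms}
\|\ad X\|\le\frac{2\|X\|_\infty}{s},\qquad
|X|^2\le\frac{\dim\g}{2h}\|\ad X\|^2\le\frac{4h}{s^2}\|X\|_\infty^2 .
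\end{equation}

\subsection{The classical groups}

Let $\g$ be $\mathfrak{sl}_n$, $\mathfrak{so}_n$ ($n\ge7$) or $\mathfrak{sp}_n$ ($n\ge4$ even), acting on $\C^n$. Then $h$ is $n$, $n-2$ or $n/2+1$ respectively, so $n/2\le h\le n$. Also $(X,Y)=\kappa\Tr_{\C^n}XY$, where $\kappa=1/2$ for $\mathfrak{so}_n$ and $\kappa=1$ otherwise.

View $\eta$ as a Hermitian matrix on $\C^n$. Let $P$ project onto the orthogonal complement of one of its largest eigenspaces, and let $r_0=\operatorname{rank}P$. We claim that
\begin{equation}\label{eq:r0}
r_0/8\le\ell\le2r_0 .
\end{equation}
If the eigenvalues have multiplicities $n_1,n_2,\dots$, then $u=n^2-\sum n_i^2$ lies between $nr_0$ and $2nr_0$. For $\mathfrak{sl}_n$ we have $2|\Phi_\eta|=u$. In the other cases $\g$ is $\Lambda^2\C^n$ or $\mathrm{Sym}^2\C^n$, and the spectrum of $\eta$ is symmetric about zero. Hence $r_0\ge2$ and $4|\Phi_\eta|=u\mp n_*$, where $n_*\le n$ is the number of nonzero eigenvalues. In all cases $nr_0/8\le|\Phi_\eta|\le nr_0$, which gives Eq.~\eqref{eq:r0}.

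\subsection{Two quoted results}

\begin{fact}[Bernstein's inequality~\cite{boas}]\label{fact:bern}
If $f(t)$ is a finite linear combination of functions $e^{i\lambda t}$ with real $|\lambda|\le\lambda_0$, then $|f'(0)|\le\lambda_0\sup_{t\in\mathbb R}|f(t)|$.
\end{fact}

By taking matrix elements, the same holds for operator-valued $f$ and the spectral norm. The next result is due to Visconti~\cite[Theorem 1]{visconti}, and for $k=2$ to Christiansen~\cite{christiansen}. It extends from pure to mixed states by convexity.

\begin{fact}\label{fact:vis}
In any state of $L$ fermions in any number of modes,
\[
\sum_{p_1<\dots<p_k}\ \sum_{q_1<\dots<q_k}\big|\langle a^\dagger_{p_1}\cdots a^\dagger_{p_k}a_{q_k}\cdots a_{q_1}\rangle\big|^2\le C_kL^k .
\]
\end{fact}

\section{Proofs of main results}\label{app:proofs}

\subsection{Creation operators}

Define the isometry $S:V\to L^2(G)$ by $(S\psi)(g)=\sqrt d\,\langle v|g^{-1}|\psi\rangle$. On a pure state $\psi$ the outcome of the POVM has density $|S\psi|^2$. Regarding $\hat o$ as a multiplication operator, we therefore have
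\begin{equation}\label{eq:moments}
\E[\hat o]=\langle\psi|S^\dagger\hat oS|\psi\rangle,\qquad\E|\hat o|^2=\|\hat oS\psi\|^2 .
\end{equation}
For anti-Hermitian $Y\in\g$ and smooth $\phi$, let
\[
\LL_Y\phi(g)=\tfrac{d}{dt}\phi(e^{-tY}g)\big|_{t=0},\qquad
\RR_Y\phi(g)=\tfrac{d}{dt}\phi(ge^{tY})\big|_{t=0},
\]
and extend complex-linearly in $Y$. These are commuting representations of $\g$, with $\LL_Y^\dagger=\LL_{Y^\dagger}$ and $\RR_Y^\dagger=\RR_{Y^\dagger}$. They have the same Casimir operator $\mathcal C$. Note that $\LL_YS=SY$ and $\RR_YX^g=[X^g,Y]$.

Write $\RR_\alpha=\RR_{E_\alpha}$. For $X\in\g$ let $x_\alpha(g)=(E_{-\alpha},X^g)$ be the coefficient of $E_\alpha$ in $X^g$, and define the creation operator
\begin{equation}
B_X\phi=\sum_{\alpha\in\Phi_\eta}\RR_\alpha(x_\alpha\phi).
\end{equation}

\begin{lemma}\label{lem:expand}
We have $S^\dagger B_X=0$. Moreover, for $O=X_1\cdots X_k$,
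\begin{equation}\label{eq:expand}
\hat o\,S=\sum_{I=\{i_1<\dots<i_j\}\subseteq[k]}B_{X_{i_j}}\cdots B_{X_{i_1}}\,S\prod_{i\notin I}X_i ,
\end{equation}
where the last product is in increasing order of $i$.
\end{lemma}

\begin{proof}
For every root $\alpha$ we have $(\RR_\alpha S\psi)(g)=-\sqrt d\,\langle v|E_\alpha g^{-1}|\psi\rangle$. By Eq.~\eqref{eq:kill}, this vanishes unless $\alpha\in\Phi_\eta$. Hence $B_X^\dagger=\sum_{\alpha\in\Phi_\eta}\bar x_\alpha\RR_{-\alpha}$ annihilates the range of $S$, which is the first claim.

Let $D_X=\sum_{\alpha\in\Phi_\eta}x_\alpha\RR_\alpha$. Expanding $X^g$ in $(SX\psi)(g)=\sqrt d\,\langle v|X^gg^{-1}|\psi\rangle$ gives
\[
SX=(\eta,X^g)S-D_XS .
\]
By invariance of the form, $\RR_\alpha x_\alpha=(E_{-\alpha},[X^g,E_\alpha])=(\alpha,X^g)$. Thus $B_X=D_X+(\nu-\eta,X^g)$, and so
\begin{equation}\label{eq:one}
(\nu,X^g)\,S=SX+B_XS .
\end{equation}
Now let $f$ and $f'$ be the estimators of $X_1\cdots X_{k-1}$ and $X_1\cdots X_{k-1}X$. Equation~\eqref{eq:rec} says that $f'=(\nu,X^g)f+D_Xf$. Using Eq.~\eqref{eq:one} and the Leibniz rule $B_X(f\phi)=fB_X\phi+(D_Xf)\phi$, we find
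\[
f'S=fSX+B_X\,fS .
\]
Equation~\eqref{eq:expand} follows by induction on $k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unbiased}]
Apply $S^\dagger$ to Eq.~\eqref{eq:expand}. Only $I=\emptyset$ survives, so $S^\dagger\hat oS=O$.
\end{proof}

\subsection{Variance bounds}

Let $\Gamma_j$ be the span of the functions $B_{Y_1}\cdots B_{Y_i}S\psi$ with $0\le i\le j$. Since $[\LL_Y,B_X]=B_{[Y,X]}$, this space is invariant under $\LL$, and as a representation it is a quotient of $\bigoplus_{i\le j}\g^{\otimes i}\otimes V$. This is enough to bound the creation operators on it.

\begin{lemma}\label{lem:ladder}
Let $X^{(1)},X^{(2)},\dots$ be finitely many elements of $\g$, with coefficient functions $x^{(a)}_\alpha$, and let $\phi_a\in\Gamma_{j-1}$. Then
\begin{equation}\label{eq:ladder}
\Big\|\sum_aB_{X^{(a)}}\phi_a\Big\|^2\le j(s+h+j-1)\sum_{\alpha\in\Phi_\eta}\Big\|\sum_ax^{(a)}_\alpha\phi_a\Big\|^2 .
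\end{equation}
\end{lemma}

\begin{proof}
Under $\RR$, the functions $S\psi$ have weight $-\eta$ and $x_\alpha$ has weight $-\alpha$. So $B_X$ preserves weights, and every $\chi\in\Gamma_j$ has weight $-\eta$. Equation~\eqref{eq:cas} then gives
\[
2\sum_{\alpha>0}\|\RR_{-\alpha}\chi\|^2=\langle\chi,\mathcal C\chi\rangle-(\eta,\eta+2\delta)\|\chi\|^2 .
\]
We evaluate $\mathcal C$ using $\LL$. All highest weights in $\Gamma_j$ are dominated by $\eta+j\theta$, so
\[
\sum_{\alpha>0}\|\RR_{-\alpha}\chi\|^2\le\big[j(\eta+\delta,\theta)+j^2\big]\|\chi\|^2=j(s+h+j-1)\|\chi\|^2 .
\]
Take $\chi=\sum_aB_{X^{(a)}}\phi_a$. Then $\|\chi\|^2=\sum_{\alpha\in\Phi_\eta}\langle\RR_{-\alpha}\chi,\sum_ax_\alpha^{(a)}\phi_a\rangle$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

For a single generator, Lemma~\ref{lem:ladder} gives a factor of order $(s+h)|X|^2$, which depends on the rank. To remove this dependence we show that, on average under $|\phi|^2$, only a small part of $X^g$ points along $\Phi_\eta$.

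\begin{lemma}\label{lem:drift}
Let $\g$ be classical, $X$ a generator and $\phi\in\Gamma_{j-1}$ a unit vector. Then
\begin{equation}
\sum_{\alpha\in\Phi_\eta}\|x_\alpha\phi\|^2\le\frac{Cj^2}{h}\,\Sigma(X).
\end{equation}
\end{lemma}

\begin{proof}
In this proof, traces and products of elements of $\g$ are taken on $\C^n$. Let $P_g=gPg^{-1}$ and
\[
p(g)=\kappa\Tr[P_gX^2],\qquad A=\int p\,|\phi|^2\,dg .
\]

\emph{Step 1: reduction to $A$.} Put $Q=\mathbb I-P$. For $\alpha\in\Phi_\eta$, the matrix $E_{-\alpha}$ changes the eigenvalue of $\eta$, so $QE_{-\alpha}Q=0$. Thus $x_\alpha=\kappa\Tr[E_{-\alpha}(X^g-QX^gQ)]$. Bessel's inequality gives
\[
\sum_{\alpha\in\Phi_\eta}|x_\alpha|^2\le\kappa\|PX^g+QX^gP\|_2^2\le2p .
\]
So it suffices to bound $A$.

\emph{Step 2: integration by parts.} The traceless part of $X^2$ lies in a single irrep. This is the adjoint representation for $\mathfrak{sl}_n$, the traceless symmetric square for $\mathfrak{so}_n$, and the traceless exterior square for $\mathfrak{sp}_n$. Their Casimir eigenvalues are $2n$, $2n$ and $n$. Hence
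\[
\mathcal Cp=\lambda(p-\bar p),\qquad\lambda\ge n,\qquad\bar p=r_0|X|^2/n .
\]
The operators $\partial_a=\LL_{iF_a}$ are real vector fields with $\mathcal C=-\sum_a\partial_a^2$. Therefore
\begin{equation}\label{eq:ibp}
\lambda(A-\bar p)=\sum_a\int(\partial_ap)\,\partial_a|\phi|^2\,dg .
\end{equation}
Let $Z(g)=\sum_bz_b(g)F_b$ be the orthogonal projection of $P_gX+XP_g$ onto $\g$. The $z_b$ are real and $\sum_bz_b^2\le4p$. With $W_b=i[X,F_b]$ we have
\[
\partial_ap=\kappa\Tr\big[(P_gX+XP_g)[iF_a,X]\big]=(Z,[iF_a,X])=\sum_bz_b\,(W_b,F_a).
\]
So the integrand in Eq.~\eqref{eq:ibp}, summed over $a$, is $\sum_bz_b\LL_{iW_b}|\phi|^2\le2\sum_b|z_b\phi|\,|\LL_{W_b}\phi|$. Put $J=\sum_b\|\LL_{W_b}\phi\|^2$. By Cauchy--Schwarz, $A\le\bar p+4\sqrt{AJ}/n$, and hence
\begin{equation}\label{eq:A}
A\le2\bar p+16J/n^2 .
\end{equation}

\emph{Step 3: bounding $J$.} Let $Y=\sum_b\zeta_bF_b$ with independent standard real Gaussians $\zeta_b$, so that $J=\E\|\LL_{[X,Y]}\phi\|^2$. By Eq.~\eqref{eq:norms}, the norm of $\LL_X$ on $\Gamma_{j-1}$ is at most
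\[
\|X\|_\infty+(j-1)\|\ad X\|\le2j\|X\|_\infty .
\]
The operators $\LL_{e^{itY}Xe^{-itY}}$ on $\Gamma_{j-1}$ are unitarily conjugate to $\LL_X$. As a function of $t$ they form an exponential sum whose frequencies are eigenvalues of $\ad Y$. These are at most $2\|Y\|_{\rm op}$ in modulus, where $\|\cdot\|_{\rm op}$ is the spectral norm on $\C^n$. Fact~\ref{fact:bern} gives
\[
\|\LL_{[X,Y]}\phi\|\le4j\|Y\|_{\rm op}\|X\|_\infty .
\]
Finally, $\sqrt\kappa\,Y$ is the orthogonal projection onto $\g$, and hence a conditional expectation, of an $n\times n$ GUE matrix with entries of unit variance. Jensen's inequality and the standard bound on the norm of such a matrix give $\E\|Y\|_{\rm op}^2\le Cn$. Thus $J\le Cj^2n\|X\|_\infty^2$. Substitute this in Eq.~\eqref{eq:A}, and use $r_0\le8\ell$ and $h\le n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
(a) We claim that for every generator $X$ and every $\phi\in\Gamma_{j-1}$,
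\begin{equation}\label{eq:B}
\|B_X\phi\|^2\le Cj^4\,\Sigma(X)\|\phi\|^2 .
\end{equation}
The prefactor in Eq.~\eqref{eq:ladder} is at most $j^2(s+h)$. If $h\le30s$, use $\sum_\alpha|x_\alpha|^2\le|X|^2$ together with $(s+h)|X|^2\le C\|X\|_\infty^2$, which follows from Eq.~\eqref{eq:norms}. If $h>30s$, then $\g$ is classical and $s+h\le2h$, so Lemma~\ref{lem:drift} applies. This proves Eq.~\eqref{eq:B}. Applying it to each term of Eq.~\eqref{eq:expand} gives, for a unit vector $\psi$,
\[
\|\hat oS\psi\|\le\prod_{i=1}^k\Big(\|X_i\|_\infty+\sqrt{Ck^4\Sigma(X_i)}\Big).
\]
By Eq.~\eqref{eq:moments} this proves Eq.~\eqref{eq:vara} for pure states. Mixed states follow by linearity.

(b) Take $X^{(a)}=F_a$ in Lemma~\ref{lem:ladder}. For each $g$ the elements $F_a^g$ are orthonormal, so the sum on the right of Eq.~\eqref{eq:ladder} is at most $\sum_a\|\phi_a\|^2$. Expand $\hat oS\psi$ by Eq.~\eqref{eq:expand}, and apply this bound $|I|$ times to the term indexed by $I$. The triangle inequality gives Eq.~\eqref{eq:varb} for pure states, and Minkowski's inequality extends it to mixtures.
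\end{proof}

\subsection{A testing bound}

We use a version of the many-versus-one method of Refs.~\cite{cchl,king}. For a subspace $V'\subseteq V$ with projector $\Pi$, write $\tau(O)=\Tr[\Pi O]/\dim V'$.

\begin{lemma}\label{lem:test}
Let $(O,T)$ be a random pair, with $O\in\mathcal F$ and $T$ a traceless Hermitian operator supported on $V'$. Suppose that $\|T\|_\infty\le K$ always, that $\E(\Tr[\sigma T])^2\le\beta$ for every state $\sigma$ on $V'$, and that $|\E\,\tau(TO)|\ge\gamma$. Then
\[
N(\mathcal F,\eps)\ge\frac{\gamma^2}{12\beta\eps^2}\qquad\text{for }0<\eps\le\frac{\gamma}{12K}.
\]
\end{lemma}

\begin{proof}
Run a successful $N$-copy protocol on $\rho_0=\Pi/\dim V'$, and let $\E_0$ denote the expectation over its record. Let $\sigma_t$ be the POVM element observed in round $t$, compressed to $V'$ and normalized to unit trace. Put $\mathcal I(T)=\sum_t\E_0(\Tr[\sigma_tT])^2$. The record is independent of $(O,T)$, so $\E\,\mathcal I(T)\le N\beta$.

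Fix a pair with $u=|\tau(TO)|\ge6K\eps$, and set $x=3\eps/u\le1/(2K)$. Then $\rho_1=(\Pi+xT)/\dim V'$ is a state, and the values of $O$ in $\rho_0$ and $\rho_1$ differ by $3\eps$. The two distributions of the record are therefore at total variation distance at least $4/5$. By Pinsker's inequality their relative entropy is at least $1$. Their likelihood ratio is $\prod_t(1+x\Tr[\sigma_tT])$. Given the past, $\Tr[\sigma_tT]$ has mean $\tau(T)=0$ under $\rho_0$. Since $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$, we get
\[
1\le-\sum_t\E_0\log(1+x\Tr[\sigma_tT])\le x^2\mathcal I(T).
\]
Hence every pair satisfies $|\tau(TO)|^2\le9\eps^2\mathcal I(T)+36K^2\eps^2$. Taking expectations gives $\gamma^2\le9\eps^2N\beta+\gamma^2/4$.
\end{proof}

In particular, suppose that some $O\in\mathcal F$ has two expectation values at distance at least $\Delta$. Then the Hermitian part of a suitable multiple $e^{i\vartheta}O$ has two eigenvalues at distance at least $\Delta$. Taking $T=\pm1$ on two corresponding eigenvectors, we obtain
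\begin{equation}\label{eq:two}
N(\mathcal F,\eps)\ge\frac{\Delta^2}{48\eps^2}\qquad\text{for }\eps\le\Delta/24 .
\end{equation}

\subsection{Fermions and bosons inside an irrep}\label{app:witness}

We now construct the operators $T$ that detect the height. Throughout this subsection $h>30k$, so $\g$ is classical and $n>30k$.

Let $e_1,\dots,e_{n_0}$ be the usual coordinate weights, where $n_0=n$ for $\mathfrak{sl}_n$ and $n_0=\lfloor n/2\rfloor$ otherwise. Put $w_p=\pm e_p$. We may choose the signs independently for $\mathfrak{so}_n$ and $\mathfrak{sp}_n$, and must choose them all equal for $\mathfrak{sl}_n$. Write $\eta=\sum_py_pw_p$. The roots $w_p-w_q$ generate a copy of $\mathfrak{sl}_{n_0}$, with matrix units $e_{pq}$. The phases of the root vectors do not affect the estimation problem, so we may assume that $E_{w_p-w_q}=b\,e_{pq}$ with $b\in\{1,2^{-1/2}\}$.

Disjoint blocks of indices give commuting special linear subalgebras. By Eq.~\eqref{eq:kill}, $v$ generates a tensor product of irreps under these subalgebras. The highest weight of each factor is the list of the $y_p$ in its block, in decreasing order.

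In each of the two cases below we construct a subspace $V'$ and a set $\mathcal A$ of $k$-tuples of roots, closed under $\ba\mapsto-\ba$. We also construct traceless operators $T_\ba$ on $V'$, for $\ba\in\mathcal A$, with $\|T_\ba\|_\infty\le1$ and $T_{-\ba}=T_\ba^\dagger$. We write $E_\ba=E_{\alpha_1}\cdots E_{\alpha_k}$.

\medskip\noindent\emph{Case 1: $r_0\ge4k$.} Let $a=\lfloor r_0/4\rfloor$. We can choose the signs so that there are $a$ ``high'' indices and at least $(n-1)/4$ ``low'' indices, with $y_p>y_q$ whenever $p$ is high and $q$ is low:
\begin{itemize}
\item For $\mathfrak{so}_n$ and $\mathfrak{sp}_n$, at least $r_0/2$ coordinates are nonzero. Make $a$ of them positive and all other coordinates nonpositive. There remain $n_0-a\ge(n-1)/4$ indices, since $r_0\le n-1$.
\item For $\mathfrak{sl}_n$, sort the coordinates. Then $y_a>y_{n+1-a}$, since no value occurs more than $n-r_0$ times. So one of these two differs from $y_{\lceil n/2\rceil}$. After a global change of sign if necessary, $a$ coordinates lie strictly above at least $n/2$ others.
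\end{itemize}
Put $m=\lfloor r_0/4k\rfloor$, so that $c_k\ell\le m\le C_k\ell$ by Eq.~\eqref{eq:r0}. For any integer $m'$ with $m\le m'\le(n-1)/4k$, form $k$ disjoint blocks, each with $m$ high and $m'$ low indices. Let $n'=m+m'$, and let $V'=V_1\otimes\dots\otimes V_k$ be the module generated by $v$.

The $m$th Dynkin label of $V_j$ is positive. Hence $V_j$ is the top component of $\Lambda^m\C^{n'}\otimes V_j''$ for some irrep $V_j''$. For $Y\in\mathfrak{sl}_{n'}$, let $t_j(Y)$ be the compression to $V_j$ of the action of $Y$ on the factor $\Lambda^m\C^{n'}$ alone. Let $\mathcal A$ consist of all tuples with $\alpha_j=w_{p_j}-w_{q_j}$, where $p_j\ne q_j$ lie in block $j$, and put
\[
T_\ba=t_1(e_{p_1q_1})\otimes\dots\otimes t_k(e_{p_kq_k}).
\]
This operator has nonzero weight, so it is traceless. Since $(\Lambda^m\C^{n'})^{\otimes k}\subset\Lambda^{km}\C^{kn'}$, the numbers $\Tr[\sigma T_\ba]$ are, up to signs, distinct entries of the $k$-body density matrix of a state of $km$ fermions. Fact~\ref{fact:vis} gives
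\begin{equation}\label{eq:W1}
\sum_{\ba\in\mathcal A}|\Tr[\sigma T_\ba]|^2\le C_k\ell^k\qquad\text{for every state }\sigma\text{ on }V'.
\end{equation}

Next we compute the overlap of $T_\ba$ with $E_\ba$. Let $\omega_m$ be the highest weight of $\Lambda^m\C^{n'}$, let $\nu_j$ be the shifted weight $\nu$ of the $\SU(n')$-irrep $V_j$, and let $\tau_j$ be the normalized trace on $V_j$. The expectation of $t_j(Y)$ in the coherent state labelled by $g\in\SU(n')$ is $(\omega_m,Y^g)$. Lemma~\ref{lem:unbiased} for $\SU(n')$ and Schur orthogonality give
\[
\tau_j\big(t_j(Y)^\dagger Y\big)=\int\overline{(\omega_m,Y^g)}\,(\nu_j,Y^g)\,dg=\frac{(\omega_m,\nu_j)}{n'^2-1}\Tr Y^\dagger Y .
\]
Each of the $mm'$ roots joining a high index to a low index contributes $1$ to $(\omega_m,\nu_j)$, and all other contributions are nonnegative. As $m'\ge n'/2$, we conclude that
\begin{equation}\label{eq:overlap}
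\tau(T_\ba^\dagger E_\ba)\ge\Big(\frac{bm}{2n'}\Big)^k .
\end{equation}
In particular, the choice $m'=\lfloor(n-1)/4k\rfloor$ gives
\begin{equation}\label{eq:W2}
|\mathcal A|\ge c_kh^{2k},\qquad\tau(T_\ba^\dagger E_\ba)\ge c_k(\ell/h)^k .
\end{equation}

\medskip\noindent\emph{Case 2: $r_0<4k$, and either $k=1$ or $s+\ell\ge10k$.} Here $1/8\le\ell<8k$. At least $n/4$ coordinates share a value $y_*$, which is zero for $\mathfrak{so}_n$ and $\mathfrak{sp}_n$. The width is $\max y_p-\min y_p$ for $\mathfrak{sl}_n$, the sum of the two largest $|y_p|$ for $\mathfrak{so}_n$, and the largest $|y_p|$ for $\mathfrak{sp}_n$. So, for a suitable choice of signs, some coordinate equals $y_*+t$ with an integer $t\ge s/2$. By assumption, $t\ge k$.

Form one block from this coordinate and those equal to $y_*$. Then $v$ generates $V'=\mathrm{Sym}^t\C^{n'}$, with $n/4\le n'\le n$. Choose $2k$ disjoint subsets of the block, each of size $\lfloor n/8k\rfloor$. Let $\mathcal A$ consist of the tuples in which $\alpha_j=w_{p_j}-w_{q_j}$ joins subsets $2j-1$ and $2j$, in either direction. Let $T_\ba$ be the compression of
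\[
e_{p_1q_1}\otimes\dots\otimes e_{p_kq_k}\otimes\mathbb I^{\otimes(t-k)}
\]
to $V'\subset(\C^{n'})^{\otimes t}$. The numbers $\Tr[\sigma T_\ba]$ are distinct entries of a density matrix, so the sum in Eq.~\eqref{eq:W1} is at most $1\le C_k\ell^k$.

Let $t^{\underline k}=t(t-1)\cdots(t-k+1)$, and let $\hat n_p$ denote the occupation number of mode $p$. The $2k$ indices are distinct, so $E_\ba=b^kt^{\underline k}\,T_\ba$ on $V'$. Therefore
\[
\tau(T_\ba^\dagger E_\ba)=\frac{b^k}{t^{\underline k}}\,\tau\Big(\prod_j\hat n_{q_j}(\hat n_{p_j}+1)\Big)\ge\frac{b^k}{t^{\underline k}}\,\tau\Big(\prod_j\hat n_{q_j}\Big)=\frac{b^k}{n'(n'+1)\cdots(n'+k-1)} .
\]
The last step uses that the maximally mixed state on $V'$ is the average of $|u\rangle\langle u|^{\otimes t}$ over unit vectors $u$. Thus Eqs.~\eqref{eq:W1} and~\eqref{eq:W2} hold in this case too.

\subsection{Sample complexity}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
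\emph{Upper bounds.} These follow from Theorem~\ref{thm:var}(a) and Chebyshev's inequality. For (a), note that $E_\alpha=(X'+iX'')/\sqrt2$, where $X'$ and $X''$ are generators conjugate to $\alpha/|\alpha|$. Since $|\alpha|^2\ge2/3$, and $(\eta,\alpha')\le s$ for every root $\alpha'$, we have $\Sigma(\alpha/|\alpha|)\le\frac32s^2+\ell$.

\emph{Lower bound in (a).} The generator $H=\theta/\sqrt2$ has the eigenvalues $(s-2i)/\sqrt2$ for $0\le i\le s$. Apply Eq.~\eqref{eq:two} to $H^k$ if $s\ge2$, and to $H$ if $s=1$. This gives $N\ge c_ks^{2k}/\eps^2$.

It remains to prove $N\ge c_k\ell^k/\eps^2$. If $h\le30k$ or $r_0<4k$, then $\ell\le30k$ and this follows from the previous bound. Otherwise use Case 1 with $m'=m$. Choose $\ba\in\mathcal A$ uniformly, and put $O=E_\ba$ and $T=T_\ba+T_\ba^\dagger$. Since $T_\ba E_\ba$ has nonzero weight, $\tau(T_\ba E_\ba)=0$. Also $|\mathcal A|\ge m^{2k}$. By Eqs.~\eqref{eq:W1} and~\eqref{eq:overlap}, Lemma~\ref{lem:test} applies with $K=2$, $\beta=C_k\ell^{-k}$ and $\gamma=(b/4)^k$. This gives the claim.

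\emph{Lower bound in (b).} By Eq.~\eqref{eq:norms} and $\ell\le h$,
\begin{equation}\label{eq:crude}
\ell|X|^2\le4h^2\|X\|_\infty^2 .
\end{equation}
In particular, our assumption on $\eps$ implies $\eps\le c_k\|X\|_\infty^k$.

We first show that $N\ge c_k\|X\|_\infty^{2k}/\eps^2$. After conjugating $X$, we may assume that $Xv=\pm\|X\|_\infty v$. If $X$ has an eigenvalue of modulus at most $\|X\|_\infty/2$, apply Eq.~\eqref{eq:two} to $X^k$. Otherwise choose $g$ with $\langle v|X^g|v\rangle=0$, which is possible because this function of $g$ is real, continuous and has mean zero. Then $O=X^{k-1}X^g$ has expectation zero in $v$, and $\|O\|_\infty\ge2^{1-k}\|X\|_\infty^k$. The numerical radius of an operator is at least half its norm, so Eq.~\eqref{eq:two} applies with $\Delta=2^{-k}\|X\|_\infty^k$.

It remains to prove $N\ge c_k(\ell|X|^2)^k/\eps^2$. By Eq.~\eqref{eq:crude} we may assume $h>30k$. Appendix~\ref{app:witness} then supplies operators satisfying Eqs.~\eqref{eq:W1} and~\eqref{eq:W2}. Let $g_1,\dots,g_k$ be independent and Haar distributed, and put
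\[
O=X^{g_1}\cdots X^{g_k},\qquad z_\ba=\prod_j(E_{-\alpha_j},X^{g_j}),\qquad T=\sum_{\ba\in\mathcal A}z_\ba T_\ba .
\]
The operator $T$ is traceless and Hermitian, since $z_{-\ba}=\bar z_\ba$. With $\xi=|X|^2/\dim\g$, Schur orthogonality gives
\[
\E[\bar z_\ba z_{\ba'}]=\xi^k\,\mathbf 1_{\ba=\ba'},\qquad\E[\bar z_\ba O]=\xi^kE_\ba .
\]
Moreover $\sum_\ba|z_\ba|^2\le|X|^{2k}$, so Eq.~\eqref{eq:W1} and Cauchy--Schwarz bound $\|T\|_\infty=\max_\sigma|\Tr[\sigma T]|$. Hence Lemma~\ref{lem:test} applies with
\[
K=C_k(\sqrt\ell\,|X|)^k,\qquad\beta=C_k(\ell\xi)^k,\qquad\gamma=c_k(\ell h\xi)^k .
\]
Since $\dim\g\le2h^2$, we have $\gamma^2/\beta\ge c_k(\ell|X|^2)^k$ and $\gamma/K\ge c_k(\sqrt\ell\,|X|/h)^k$, as required.

In each of (a) and (b), the two lower bounds combine through $(x+y)^k\le2^k\max(x^k,y^k)$.
\end{proof}

\subsection{Weight bases}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
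Let $\tau$ be the normalized trace on $V$, and let $\mu_w$ be the weight of the basis vector $w$. An estimator $\hat x(g,w)$ is unbiased for all states exactly when
\[
X=\sum_w\int\hat x(g,w)\,g|w\rangle\langle w|g^{-1}\,dg .
\]
Multiplying by $X$ and applying $\tau$ gives $\tau(X^2)=\E[\hat x\,(\mu_w,X^g)]$, where the expectation is taken in the maximally mixed state. Put $\lambda=(\eta,\eta+2\delta)/\dim\g$. By Schur's lemma, $\tau(Y^2)=\lambda|Y|^2$ for every generator $Y$. Hence $\E|\mu_w|^2=\lambda\operatorname{rank}G$ and $\E(\mu_w,X^g)^2=\lambda|X|^2\operatorname{rank}G/\dim\g$. Since $\E[\hat x]=0$, Cauchy--Schwarz gives
\[
\operatorname{Var}[\hat x]\ge\frac{\tau(X^2)^2}{\E(\mu_w,X^g)^2}=\frac{(\eta,\eta+2\delta)}{\operatorname{rank}G}\,|X|^2 .\qedhere
\]
\end{proof}

\end{document}
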